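# A Sharp Threshold for Near-Quadratic Hierarchical Clustering of Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-reciprocal clustering with parameter $t$ merges nodes that influence each other through chains of at most $t$ nodes. Its extreme cases, reciprocal and nonreciprocal clustering, take near-quadratic time, but no such algorithm is known for the cases in between. This paper determines what must be given up to reach that speed. A dendrogram lying between the semi-reciprocal dendrograms with parameters $t$ and $2t$ is computed in expected time $O(tn^2\log n)$. For every $t\ge3$, replacing $2t$ by $2t-1$ makes the task as hard as triangle detection, and replacing it by $2t-2$ makes it as hard as exact computation. The same threshold yields the best near-quadratic approximation factor for every finite convex combination of semi-reciprocal methods. Finally, every admissible method that bounds the length of its influence loops, other than reciprocal clustering, is shown to be as hard as triangle detection.

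## I. Introduction

An asymmetric network on $n$ nodes is specified by about $n^2$ dissimilarities, so quadratic time is the natural target for clustering it. Carlsson, Mémoli, Ribeiro, and Segarra [1] call a hierarchical clustering method *admissible* if it satisfies the axioms of value and transformation. They prove that all such methods lie between *reciprocal* and *nonreciprocal* clustering. Both extremes essentially meet the target, taking time $O(n^2)$ and $O(n^2\log n)$, respectively [2], [3].

In [3], the same authors argue that the first extreme can be too strict and the second too permissive. They propose intermediate methods, among them *semi-reciprocal* clustering, where influence travels through loops of limited length. Further methods are studied in [4], [5]. The algorithms of [3] use min-max matrix products and take time $O(n^{2.688}\log n)$, which the recent product of [6] lowers to $O(n^{21/8})$. This leaves open whether loop length can be limited in near-quadratic time. We answer with an algorithm and with reductions showing that its guarantee is the best possible.

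In Section III we compute, in expected time $O(tn^2\log n)$, a dendrogram that makes every merge of the semi-reciprocal method with parameter $t$ and only merges allowed with parameter $2t$. The algorithm does nothing with dissimilarities except compare them. It builds on the random sparsification that Chechik and Lifshitz introduced to approximate directed girth [7], developed further in [8], [9]. Rerouting a loop through a random node at the price of a factor two is their idea, as is the symmetry argument that bounds the running time. Their technique handles one resolution, whereas a dendrogram may have $n-1$ merging resolutions. The contraction used in [2] to treat these together does not preserve loop length. Our new ingredient is a deletion rule that is valid at all resolutions simultaneously.

In Section IV we show that $2t$ cannot be lowered even by one (Section IV-A), using layered networks of the kind familiar from girth lower bounds [10]. We then derive a sharp approximation threshold for convex combinations (Section IV-B). Last, we prove that no redesign of the method avoids the difficulty while keeping the axioms (Section IV-C). Hardness results for detecting a fixed pattern are known [11]. Ours covers methods that need have no finite description, through an extremal argument reminiscent of the removal of short cycles in [12]. All our lower bounds are reductions, and none is an unconditional time bound. Section V concludes the paper.

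## II. Preliminaries

A network $N=(X,A)$ consists of $n\ge 2$ nodes and a function $A:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal. A *link* is an ordered pair of distinct nodes. A *chain* $[x_0,\dots,x_l]$ has length $l$ and cost $\max_i A(x_i,x_{i+1})$, and it is a *loop* if $x_0=x_l$. Nodes may repeat, so a chain can be padded to any greater length at no cost.

Matrix powers are taken in the $(\min,\max)$ dioid. Thus $A^l(x,x')$ is the least cost of a chain of length at most $l$ from $x$ to $x'$, or $\infty$ if there is none. Inequalities between matrices are entrywise. For a symmetric dissimilarity matrix $W$, the single linkage $\mathrm{SL}(W):=W^{n-1}$ is the largest ultrametric bounded by $W$. It is monotone and positively homogeneous in $W$, and a minimum spanning tree yields it in time $O(n^2)$.

A hierarchical clustering method $\mathcal H$ assigns to each network an ultrametric $u$ on its nodes or, equivalently, a dendrogram. It is admissible if it has the following properties.

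*(A1) Axiom of Value.* On a two-node network, $u(x,x')=\max(A(x,x'),A(x',x))$.

*(A2) Axiom of Transformation.* If $\phi:X\to Y$ is dissimilarity reducing, meaning that $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$ for all $x,x'$.

For $t\ge2$, the semi-reciprocal method is admissible [3] and outputs
$$u_t:=\mathrm{SL}(D_t),\qquad D_t:=\max\big(A^{t-1},(A^T)^{t-1}\big).\tag{1}$$
These ultrametrics are nonincreasing in $t$. Reciprocal clustering outputs $u_2$, and nonreciprocal clustering outputs $u_\infty:=u_n$.

**Theorem 1 ([1]).** *The output $u$ of any admissible method satisfies $u_\infty\le u\le u_2$.*

For $t\le t'$, we call an ultrametric $v$ a *$(t,t')$-relaxation* if
$$u_{t'}\le v\le u_t.\tag{2}$$
A relaxation leaves slack in the length of chains and none in the resolution.

Operations on dissimilarities are counted at unit cost. A task is *triangle-hard* if one can decide whether an $n$-vertex graph contains a triangle with $O(n^2)$ deterministic work and one instance of the task. That instance must have $O(n)$ nodes and dissimilarities from a fixed finite set. An $O(n^c)$ algorithm for such a task, with $c\ge2$, therefore detects triangles in time $O(n^c)$. The best known bound for triangle detection is $n^{\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent, and combinatorial algorithms are conjectured to need time $n^{3-o(1)}$ [13].

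## III. Algorithms

It is easier to control the length of a whole loop than the lengths of its two halves, so we first restate (2) in terms of loops.

### A. Loops and semi-reciprocal ultrametrics

For $L\ge2$, the least cost of a loop of length at most $L$ through $x$ and $x'$ is
$$\lambda_L(x,x'):=\min_{0\le i\le L}\max\big(A^i(x,x'),A^{L-i}(x',x)\big).\tag{3}$$
The ultrametrics $w_L:=\mathrm{SL}(\lambda_L)$ are nonincreasing in $L$. They interleave with the semi-reciprocal ones, as stated next.

**Proposition 1.** *For $t\ge3$, we have $w_{2t-2}\le u_t\le w_{2t-3}$.*

*Proof.* Put $h=t-1$. Two opposite chains of length at most $h$ form a loop of length at most $2h$. Hence $\lambda_{2h}\le D_t$, which gives the first inequality.

For the second, take a loop of cost $\delta$ and length at most $2h-1$. Pad it to length $2h-1$ and index its nodes $x_i$ modulo $2h-1$. Then $D_t(x_i,x_{i+h})\le\delta$ for all $i$. Since $h$ and $2h-1$ are coprime, steps of size $h$ visit every index. So $u_t\le\lambda_{2h-1}$, and applying $\mathrm{SL}$ concludes the proof. ∎

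### B. Relaxations in near-quadratic time

Fix $L\ge2$. The algorithm gradually deletes nodes and links, and we call the remaining ones *live*. Let $B$ equal $A$ on the diagonal and on live links, and $\infty$ elsewhere. Initially everything is live. A symmetric matrix $W$ with zero diagonal is filled in over $n$ rounds of the following steps.

**(S1)** Choose a live node $s$, the *pivot*, uniformly at random. Compute $B^i(s,\cdot)$ and $B^i(\cdot,s)$ for $0\le i\le2L$.

**(S2)** For each live $z\ne s$, set
$$W(s,z)=W(z,s):=\min_{0\le i\le2L}\max\big(B^i(s,z),B^{2L-i}(z,s)\big).$$

**(S3)** For each live link $(x,y)$ such that $x,y\neq s$ and $(x,s)$ is live, put
$$a=A(x,s),\quad b=A(x,y),\quad p=B^L(s,y),\quad q=B^L(y,s).$$
With the convention $\infty\le\infty$, *mark* $(x,y)$ if
$$\max(a,p)\le b\qquad\text{or}\qquad\big(a<q\ \text{ and }\ p\le q\big).\tag{4}$$

**(S4)** Delete the marked links, the node $s$, and all links incident to $s$.

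The output is $v:=\mathrm{SL}(W)$. Rule (4) mentions no resolution, which is why one run produces the whole dendrogram.

**Theorem 2.** *The algorithm always outputs an ultrametric with $w_{2L}\le v\le w_L$, and its expected running time is $O(Ln^2\log n)$. In particular, for $t\ge3$, a $(t,2t)$-relaxation can be computed in expected time $O(tn^2\log n)$.*

*Proof.* We need two properties of (4). The first says that a marked link can be bypassed through the pivot whenever it lies on a short loop.

**Claim 1.** *If a marked link $(x,y)$ lies on a loop of live links with length at most $L$ and cost $\delta$, then $\max(a,p)\le\delta$.*

*Proof.* Under the first condition in (4), this follows from $b\le\delta$. Suppose the second holds. Following the loop from $y$ to $x$ and then taking $(x,s)$ gives a live chain of length at most $L$. Hence $q\le\max(\delta,a)$. Since $a<q$, we get $q\le\delta$, and both $a$ and $p$ are at most $q$. ∎

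The second says that, of any two links with a common origin, one eliminates the other.

**Claim 2.** *If $(x,y)$ and $(x,y')$ are distinct live links, then the pivot $y'$ would mark $(x,y)$ or the pivot $y$ would mark $(x,y')$.*

*Proof.* Define $a,b,p,q$ for the pivot $y'$ and the link $(x,y)$, and let $M$ be their maximum. Exchanging $y$ and $y'$ exchanges $a$ with $b$ and $p$ with $q$. If $b=M$ or $a=M$, the first condition in (4) holds before or after the exchange, respectively. Otherwise $a,b<M$. Then $q=M$ or $p=M$, and the second condition holds before or after the exchange, respectively. ∎

Since $B\ge A$ in every round, we have $W\ge\lambda_{2L}$ and thus $v\ge w_{2L}$.

For the upper bound, take $x\neq x'$ and a loop through them of length at most $L$ and cost $\delta=\lambda_L(x,x')$, with consecutive repetitions removed. Consider the first round in which one of its links is deleted, and let $s$ be the pivot. The whole loop is live at the start of this round.

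If $s$ is not on the loop, then some link $(y,y')$ of the loop is marked. Replace one occurrence of it by $(y,s)$ followed by a cheapest live chain of length at most $L$ from $s$ to $y'$. By Claim 1 the cost remains at most $\delta$, and the length is at most $(L-1)+1+L=2L$.

In either case, a live loop of length at most $2L$ and cost at most $\delta$ visits $s$, $x$, and $x'$. Step (S2) then gives
$$v(x,x')\le\max\big(W(x,s),W(s,x')\big)\le\delta .$$
So $v$ is finite and $v\le\lambda_L$, whence $v\le w_L$.

We turn to the running time. A round that starts with $m$ live links takes time $O(L(n+m))$, because (S1) consists of $O(L)$ sparse matrix-vector products. Let $d_x$ count the live links leaving $x$. Each link is deleted when its endpoint is the pivot. Together with Claim 2, this shows that the number of pairs (possible pivot, link it deletes) is at least
$$\sum_x\left[d_x+\binom{d_x}{2}\right]\ \ge\ \frac12\sum_x d_x^2\ \ge\ \frac{m^2}{2n}.$$
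There are at most $n$ possible pivots, so at least $m^2/(2n^2)$ links are deleted in expectation.

Let $\mu_k$ be the expected number of live links after $k$ rounds. Jensen's inequality gives $\mu_{k+1}\le\mu_k-\mu_k^2/(2n^2)$. Hence $1/\mu_{k+1}\ge1/\mu_k+1/(2n^2)$ whenever $\mu_{k+1}>0$. As $\mu_0\le n^2$, we obtain $\mu_k\le2n^2/(k+2)$. Summing over the $n$ rounds gives expected time $O(Ln^2\log n)$.

Finally, for $L=2t-2$, Proposition 1 yields $u_{2t}\le w_{4t-3}\le w_{2L}\le v\le w_L\le u_t$. ∎

A little more slack removes the factor $t$ from the running time. We use the following result on offline incremental shortest paths [14]. Fix $\eta>1$, and take a directed graph with $n$ nodes, a source, and $m$ unit-length arcs in a given order. In time $(m+n)\log^{O(1)}n$ one can deterministically build a structure that, given a node and an index $j$, estimates in polylogarithmic time its distance from the source using the first $j$ arcs. The estimate lies between the true distance and $\eta$ times that distance.

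**Proposition 2.** *For fixed $0<\varepsilon\le1$, a $(t,\lceil(2+\varepsilon)t\rceil)$-relaxation can be computed in expected time $n^2\log^{O(1)}n$, uniformly in $t\ge3$.*

*Proof.* Put $L=2t-2$, $\eta=1+\varepsilon/8$, and $K=(1+\eta^2)L$. Then $\eta K\le(2+\varepsilon)L$. Non-integer bounds on length are rounded down. Sort the links by cost once. In each round, replace (S1) by building the above structure on the live links, both from and to $s$, and write $\tilde d_j$ for its estimates.

Given $y\neq s$ and $\ell\ge1$, binary search finds an index $j$ with
$$\tilde d_j(s,y)\le\eta\ell<\tilde d_{j-1}(s,y).$$
The first $j$ links contain a chain from $s$ to $y$ of length at most $\eta\ell$, and the first $j-1$ contain none of length at most $\ell$. The cost of the $j$-th link therefore lies between $B^{\eta\ell}(s,y)$ and $B^\ell(s,y)$. If $\tilde d_m(s,y)>\eta\ell$, the value $\infty$ obeys the same bounds. In this way we run (S3) with values satisfying
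$$B^{\eta^2L}(s,y)\le p\le B^{\eta L}(s,y),\qquad B^{\eta L}(y,s)\le q\le B^L(y,s).\tag{5}$$
For (S2), apply the same search to $\tilde d_j(s,z)+\tilde d_j(z,s)$ with $\ell=K$. The resulting $W(s,z)$ is at least $\lambda_{\eta K}(s,z)$. It is also at most the cost of any live loop of length at most $K$ through $s$ and $z$.

Claim 1 used only $q\le B^L(y,s)$, so it still holds, and the rerouted loop has length at most $K$. Thus $w_{\eta K}\le v\le w_L$. For $t'=\lceil(2+\varepsilon)t\rceil$ we have $2t'-3\ge\eta K$, so Proposition 1 gives (2).

Rule (4) stays true when $p$ decreases or $q$ increases. By (5), we therefore mark every link that the exact rule with parameter $\lfloor\eta L\rfloor$ would mark. Claim 2 and the bound on $\mu_k$ persist, and each round takes time $(m+n)\log^{O(1)}n$. ∎

## IV. Lower Bounds

Our reductions encode a triangle along a loop of prescribed length $g\ge3$. Given a simple graph $G=(V,E)$, let $R_0,R_1,R_2$ be its adjacency relation, and let $R_i$ be equality on $V$ for $3\le i<g$. Then $G$ has a triangle if and only if there are vertices $\xi_i$, indexed by $i\in\mathbb Z_g$, with
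$$(\xi_i,\xi_{i+1})\in R_i\quad\text{for all }i\in\mathbb Z_g.\tag{6}$$

### A. Semi-reciprocal clustering

The parameter $2t$ in Theorem 2 is exactly where the complexity changes, as we show next.

**Theorem 3.** *Fix $t\ge3$.*

*(i) Computing a $(t,2t-1)$-relaxation is triangle-hard.*

*(ii) The exact ultrametric $u_t$ can be computed from $O(\log^5n)$ computations of $(t,2t-2)$-relaxations, on networks with at most $2tn$ nodes, and $n^2\log^{O(1)}n$ further operations. Both bounds hold in expectation.*

*Proof.* Put $h=t-1$.

(i) Take $g=2h$ and any $M>1$. On the node set $V\times\mathbb Z_{2h}$, give the link from $(\xi,i)$ to $(\xi',i+1)$ cost $1$ if $(\xi,\xi')\in R_i$. Give all other links cost $M$. We call the second coordinate of a node its *layer*.

If $G$ has a triangle, (6) provides a loop of cost $1$ and length $2h$. Then $u_t=1$ on a pair of nodes in layers $0$ and $h$.

Conversely, suppose that $D_{2t-1}=1$ on a pair in different layers. The pair is joined in both directions by chains of at most $2h$ links of cost $1$, and each such link advances the layer by one. Neither chain has a number of links divisible by $2h$, so each has between $1$ and $2h-1$ links. Their total is divisible by $2h$ and must therefore equal $2h$. The resulting loop satisfies (6).

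So if $G$ is triangle-free, then $D_{2t-1}=M$ on all pairs in different layers, and the same holds for $u_{2t-1}$. The least value of a relaxation across layers is thus $1$ if $G$ has a triangle and $M$ otherwise.

(ii) Let $P,Q\subset X$ be disjoint and nonempty. We first show that one relaxation reveals
$$f_Q(x):=\min_{y\in Q}D_t(x,y)\quad\text{for all }x\in P.$$
Let $a_0$ be the least cost of a link in $N$, and take $M>\max A$. Form a network with nodes $(x,i)$, $i\in\mathbb Z_{2h}$, where $x$ ranges over $P$ if $i=0$, over $Q$ if $i=h$, and over $X$ otherwise. The link from $(x,i)$ to $(y,i+1)$ costs $\max(A(x,y),a_0)$, and all other links cost $M$.

Let $v$ be a $(t,2t-2)$-relaxation for this network, and let $\delta$ be the least value of $v$ between $(x,0)$ and another node. Pad the two chains attaining $f_Q(x)$ to length $h$ and place them along the layers. Since $f_Q(x)\ge a_0$, this shows that $\delta\le f_Q(x)<M$.

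In the other direction, $u_{2t-2}\le v$ puts $(x,0)$ on a loop of cost at most $\delta$ with between $1$ and $4h-2$ links. Each link advances the layer, so there are exactly $2h$ of them. The loop reaches layer $h$ halfway, and its projection to $X$ gives $f_Q(x)\le\delta$. Hence $\delta=f_Q(x)$.

Next we find a minimizer $y\in Q$ for each $x\in P$ by random isolation, as in [15]. Label the nodes by binary strings of a common length $O(\log n)$. For each $1\le j\le\lceil\log_2n\rceil+1$, sample $Q'\subseteq Q$ at rate $2^{-j}$. For each bit position, split $Q'$ according to that bit and compute $f$ for both parts, with $f_\emptyset=\infty$.

The set $Q'$ contains exactly one minimizer for $x$ if and only if, at every position, exactly one part attains $f_Q(x)$. In that case these parts spell out its label. If $x$ has $k$ minimizers, the rate lying in $(1/(4k),1/(2k)]$ isolates one with probability at least $1/8$. Repeating until every $x\in P$ has succeeded uses $O(\log^3n)$ relaxations in expectation.

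Finally, run Borůvka's minimum spanning tree algorithm on $D_t$. Each of its $O(\log n)$ phases needs a cheapest edge leaving every current component. Number the components in binary. For each bit position and bit value, apply the above with $P$ the union of the matching components and $Q=X\setminus P$, provided both are nonempty. Every ordered pair of distinct components is separated in one of these $O(\log n)$ applications, so the required edges are found. The tree determines $u_t=\mathrm{SL}(D_t)$, and $O(\log^5n)$ relaxations are used in expectation. ∎

**Remark 1.** Part (ii) is informative whatever the complexity of triangle detection turns out to be. It shows that all relaxations with $t\le t'\le2t-2$ have the same randomized time exponent as the exact dendrogram. By Theorem 2, the exponent is $2$ once $t'\ge2t$.

### B. Convex combinations

A second family in [3] averages the outputs of admissible methods and then applies single linkage. Take weights $\theta_t\ge0$ for $t\in\{2,3,\dots\}\cup\{\infty\}$, with finite support and sum one, and define
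$$u^\theta:=\mathrm{SL}\Big(\sum_t\theta_tu_t\Big),\qquad F(t):=\theta_2+\dots+\theta_t .$$
An ultrametric $v$ is a *$\rho$-approximation* if $v\le u^\theta\le\rho v$. The threshold on chain length determines which factors $\rho$ are attainable.

**Theorem 4.** *Fix $\theta$ and $\rho\ge1$. If*
$$F(2t-1)\le\rho\,F(t-1)\quad\text{for all integers }t\ge3,\tag{7}$$
*then a $\rho$-approximation can be computed in expected time $O(n^2\log n)$. Otherwise, computing one is triangle-hard.*

*Proof.* Assume (7), and let $T\ge2$ bound the finite indices in the support of $\theta$. Compute $v_2=u_2$ and $v_\infty=u_\infty$ exactly, and compute a $(t,2t)$-relaxation $v_t$ for each $3\le t\le T$. Fix a pair of nodes and $\delta\ge0$, and set
$$\alpha=\sum_{t\le T}\theta_t\,\mathbb 1\{u_t>\delta\},\qquad \beta=\sum_{t\le T}\theta_t\,\mathbb 1\{v_t>\delta\}.$$
Since $v_t\le u_t$, we have $\beta\le\alpha$, with equality if $v_t>\delta$ for all $t\le T$. Otherwise, let $t$ be the least index with $v_t\le\delta$. If $t=2$, then $\alpha=0$. If $t\ge3$, then $u_j\le\delta$ for all $j\ge2t$, so
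$$\alpha\le F(2t-1)\le\rho F(t-1)\le\rho\beta .$$
In all cases $\beta\le\alpha\le\rho\beta$. Integrating over $\delta$ and adding the term $t=\infty$ gives
$$\sum_t\theta_tv_t\le\sum_t\theta_tu_t\le\rho\sum_t\theta_tv_t .$$
Hence $\mathrm{SL}(\sum_t\theta_tv_t)$ is a $\rho$-approximation.

Now suppose that (7) fails at $t$. Let $v$ be a $\rho$-approximation for the network of Theorem 3(i). If $G$ has a triangle, some pair in different layers has $u_j=1$ for all $j\ge t$, and so $v\le F(t-1)M+1$ on that pair.

If $G$ has no triangle, then $\sum_j\theta_ju_j\ge F(2t-1)M$ on all pairs in different layers. Single linkage preserves this bound, since every chain between different layers has a step that changes layer. Thus $v\ge F(2t-1)M/\rho$ on all such pairs. A sufficiently large constant $M$ separates the two cases. ∎

**Remark 2.** For positive weights on $t=2$ and $t=3$ alone, the threshold is $\rho=1/\theta_2$, which $\theta_2u_2$ already attains. Spreading the weight changes this. With $\theta_2=1/2$ and weight $1/(2k)$ on each of $4,8,\dots,2^{k+1}$, the threshold is $1+1/k$.

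### C. Admissible methods with bounded influence

One might hope to choose relaxations that are fast to compute and also satisfy (A2), perhaps with $t'$ much larger than $2t$. We say that a method has *bounded influence* if there is a finite $t$ such that its output satisfies $u\ge u_t$ on every network. Examples are the semi-reciprocal methods, the algorithmic family $\mathcal H^{t,t'}$ of [3], and their finite convex combinations. The next theorem rules out this hope.

**Theorem 5.** *Every admissible method with bounded influence, other than reciprocal clustering, is triangle-hard. This holds even if only its partition at one suitable fixed resolution is required.*

*Proof.* Let the output $u$ of the method satisfy $u\ge u_t$ on all networks. By Theorem 1, some network has a pair with $u(x,x')<u_2(x,x')$. Fix $\delta:=u(x,x')$.

Consider any network together with a subset $S$ of its nodes. Call it *joined* if $u\le\delta$ on some pair with exactly one node in $S$. Call a loop *crossing* if it has cost at most $\delta$ and visits both $S$ and its complement.

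In a joined network, $u_t\le u$ implies that $D_t\le\delta$ on some pair separated by $S$. So there is a crossing loop of length at most $2t-2$. In the network used to define $\delta$, take $S$ to be the reciprocal cluster of $x$ at resolution $\delta$. This network is joined and has no crossing loop of length two. We may therefore choose a joined $(N_0,S_0)$ whose shortest crossing loop is as long as possible, and this length $g$ satisfies $3\le g\le2t-2$.

Every crossing loop of length $g$ in $N_0$ has $g$ distinct nodes. Indeed, a repetition would split it into two shorter loops with a common node, one of which would be crossing.

A *cover* is a network $N$ with a dissimilarity reducing map $\pi$ to $N_0$, equipped with the subset $\pi^{-1}(S_0)$. The map $\pi$ sends crossing loops to crossing loops of the same length. Let $\Gamma(N,\pi)$ be the finite set of images of the crossing loops of length $g$ in $N$.

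If a cover is joined, this set is nonempty. To see why, note that its shortest crossing loop has length at most $g$ by the maximality of $g$, and at least $g$ because it maps to $N_0$.

The identity map of $N_0$ gives a joined cover. Among all joined covers, choose one, $N=(X,A)$ with map $\pi$, that minimizes $|\Gamma(N,\pi)|$. Pick
$$\gamma=[z_0,\dots,z_{g-1},z_0]\in\Gamma(N,\pi),$$
and fix $M>\max(\delta,\max A)$. These choices depend only on the method.

Given $G=(V,E)$, define a network $N_G$ on $X\times V$. The dissimilarity from $(x,\xi)$ to a different node $(y,\xi')$ is
$$\begin{cases}M,&\text{if }x=y,\\ M,&\text{if }(\pi(x),\pi(y))=(z_i,z_{i+1})\text{ and }(\xi,\xi')\notin R_i\text{ for some }i\in\mathbb Z_g,\\ A(x,y),&\text{otherwise.}\end{cases}\tag{8}$$
This network has $O(|V|)$ nodes and is built in time $O(|V|^2)$. Its projection to $N$ is dissimilarity reducing. So $\pi'(x,\xi):=\pi(x)$ makes $N_G$ a cover, and $\Gamma(N_G,\pi')\subseteq\Gamma(N,\pi)$. We show that $N_G$ is joined exactly when $G$ has a triangle.

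Suppose that $G$ has a triangle, and take $\xi_i$ as in (6). Since the $z_i$ are distinct, there is a map $\sigma$ from the nodes of $N_0$ to $V$ with $\sigma(z_i)=\xi_i$ for all $i$. By (8), the map $x\mapsto(x,\sigma(\pi(x)))$ from $N$ to $N_G$ preserves dissimilarities. It also preserves the distinguished subset and its complement. As $N$ is joined, (A2) implies that $N_G$ is joined.

Suppose that $G$ has no triangle. By (8), a loop of cost at most $\delta$ in $N_G$ with image $\gamma$ would provide a solution of (6). Hence $\gamma\notin\Gamma(N_G,\pi')$, and so $|\Gamma(N_G,\pi')|<|\Gamma(N,\pi)|$. By minimality, $N_G$ is not joined.

Whether $N_G$ is joined can be read from its partition at resolution $\delta$, which completes the reduction. ∎

**Remark 3.** For finite $t'\ge t\ge3$, a method that always outputs $(t,t')$-relaxations has bounded influence. It also differs from reciprocal clustering on a directed three-node loop. If admissible, it is thus triangle-hard however large $t'$ is. The outputs of Theorem 2 do satisfy (A1) and the bounds of Theorem 1. They also satisfy (A2) up to a doubling of the parameter: if $v_X$ is a $(t,2t)$-relaxation, $v_Y$ is a $(2t,4t)$-relaxation, and $\phi$ is dissimilarity reducing, then the admissibility of $u_{2t}$ gives $v_Y(\phi(x),\phi(x'))\le v_X(x,x')$.

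**Remark 4.** Without bounded influence there are other fast admissible methods, such as nonreciprocal clustering and the grafting methods of [3], which take time $O(n^2\log n)$. For semi-reciprocal clustering at one resolution, Theorem 5 is tight if triangle detection needs time $n^{\omega-o(1)}$, since $O(\log t)$ Boolean matrix products give the partition.

## V. Conclusion

We showed that the length of influence loops can be controlled, for fixed $t$, within the $O(n^2\log n)$ bound of nonreciprocal clustering. Unless triangles can be detected in near-quadratic time, this requires two concessions: i) the permitted chain size must double, from $t$ to $2t$ nodes; and ii) the Axiom of Transformation cannot hold exactly. The same threshold fixes the near-quadratic approximability of convex combinations of semi-reciprocal methods. We have not determined the time exponent of the exact semi-reciprocal dendrogram, nor whether the boundary case $t'=2t-1$ shares it. It is also open whether the algorithm can be derandomized.
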